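# Subadditive Mutual f-Information for Classical and Quantum Observations: A Classification up to Constant Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polyanskiy and Wu asked which mutual $f$-informations are subadditive over conditionally independent observations. We answer this question up to constant factors, for all convex generators and finite alphabets. A mutual $f$-information is within constant factors of a subadditive one if and only if $f$ is of quadratic order near $1$ and its two tails satisfy explicit growth conditions. The resulting classes are indexed by pairs of concave functions. We then solve the same problem for a classical input and finite-dimensional quantum observations, using the Petz $f$-divergence. A two-qubit example forces $f$ to grow like $x\log x$, and a new trace inequality shows that this is the only additional restriction. Consequently, up to constant factors, the differential condition of Abin and Gohari is necessary and sufficient for quantum subadditivity. In the same sense, the Holevo information is the only quantum subadditive Petz $f$-information whose generator is bounded near zero.

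## I. Introduction

For a convex function $f$ with $f(1)=0$, let $D_f(p\|q)=\sum_xq(x)f(p(x)/q(x))$ and
$$\widetilde I_f(X;Y)=D_f(p_{XY}\|p_Xp_Y).$$
We study the inequality
$$\widetilde I_f(X;YZ)\le \widetilde I_f(X;Y)+\widetilde I_f(X;Z)\qquad\text{for all }Y\to X\to Z. \tag{1}$$
It holds for $x\log x$ and $(x-1)\log x$, and these two cases underlie non-reconstruction bounds on trees [4], [5]. Polyanskiy and Wu [2, Section 7.8] asked for other generators. Abin and Gohari [1] recently found some. They proved (1) when $f$ is continuous on $[0,\infty)$ and $C^4$ on $(0,\infty)$, and $g(x)=x^2f''(x)$ satisfies
$$g''(x)<0,\qquad g(x)+\frac{2(g'(x)-\eta)^2}{-g''(x)}\le 2\eta+\ell(x-1),\qquad x>0, \tag{2}$$
for some $\eta>0$ and $\ell\in\mathbb R$.

As we will see, every information measure covered by their theorem is within constant factors of Shannon's. This leaves open how different from Shannon information a subadditive measure can be. We determine all the possibilities up to constant factors that may depend on $f$ but not on the alphabets or distributions.

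### Subadditivity for classical observations

Normalize $f\ge0$ by subtracting a supporting line at $1$. The tails of $f$ are described by the nondecreasing *profiles*
$$\phi_+(t)=e^{-t}f(e^t),\qquad \phi_-(t)=f(e^{-t}),\qquad t\ge0 .$$
Theorem 1 states that $\widetilde I_f$ is within constant factors of a subadditive mutual $f$-information exactly when three conditions hold. The generator is of quadratic order near $1$, the ratios $\phi_\pm(t)/t$ are nonincreasing up to a constant for $t\ge 1$, and $\phi_-=O(\phi_+)$.

For generators that are $O((x-1)^2)$ near $1$, the same conditions characterize subadditivity with a multiplicative loss that is uniform in the number of observations. Such a loss can therefore always be removed by changing the generator.

### Subadditivity for quantum observations

Now let the observations be quantum systems that are in a product state given $X$, and let $D_f$ be the Petz $f$-divergence [8]. The two classical generators remain subadditive. The argument of [1], which conditions on one observation, is no longer available, and the answer itself changes.

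Theorem 2 shows that quantum subadditivity forces $f(x)$ to be of order $x\log x$ at infinity. In the other direction, Theorem 3 shows that
$$18\,x\log x+\frac{1-x^s}{s},\qquad 0<s\le\tfrac12,$$
is quantum subadditive in every finite dimension. Because the coefficient does not depend on $s$, mixtures of these generators fill all the classes left by Theorem 2. These are exactly the classes that contain a solution of (2), if solutions unbounded near zero are allowed (Theorem 4).

Our classifications concern equivalence classes. They do not decide whether a particular member of an admissible class is itself subadditive.

### Related work and organization

The closest work is [1]. Variational $f$-information is treated in [3], and exact tensorization of $f$-divergences in [6]. Kontorovich [7] characterizes a different constant-factor property, homogenization, and uses the same two profiles. Replacing a functional by an equivalent one that satisfies an exact inequality is an idea from the renorming theory of Banach spaces [11]. Audenaert's inequality [9] gives a pure-state case of quantum subadditivity (Remark 1). Our trace inequality relies on Heinävaara's tracial joint spectral measures [10].

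Section II states the classical results and Section III the quantum results. The main proofs are in the appendices.

### Notation

A *generator* is a convex function $f:(0,\infty)\to[0,\infty)$ with $f(1)=0$ that is not identically zero. We write $F(a,b)=bf(a/b)$. The dual generator $f^*(x)=xf(1/x)$ has the two profiles interchanged, and $D_{f^*}(p\|q)=D_f(q\|p)$.

Alphabets and dimensions are finite. To avoid boundary conventions, distributions have full support and states are positive definite. We write $\phi\asymp\psi$ if $K^{-1}\psi\le\phi\le K\psi$ for a constant $K$, whose value may change between occurrences. Logarithms are natural, and $N_+$ is the positive part of a Hermitian matrix $N$.

## II. Mutual $f$-Information

**Definition 1.** A generator $f$ is *subadditive* if (1) holds. It is *approximately subadditive* if there is a constant $K$ such that
$$\widetilde I_f(X;Y_1\cdots Y_n)\le K\sum_{i=1}^n\widetilde I_f(X;Y_i) \tag{3}$$
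for every $n$ and all $Y_1,\dots,Y_n$ that are independent given $X$. Generators $f$ and $f^\sharp$ are *equivalent* if $\widetilde I_f\asymp\widetilde I_{f^\sharp}$ uniformly over all joint distributions.

**Lemma 1.** If $f^\sharp$ is differentiable at $1$, then $f$ is equivalent to $f^\sharp$ if and only if $f\asymp f^\sharp$ on $(0,\infty)$.

*Proof.* See Appendix A. ∎

The classification uses the following conditions.

- **(C1)** $f(x)\asymp(x-1)^2$ in a neighborhood of $1$.
- **(C2)** For some $K$, both profiles satisfy $\phi_\pm(T)/T\le K\phi_\pm(t)/t$ whenever $1\le t\le T$.
- **(C3)** For some $K$, $\phi_-(t)\le K\phi_+(t)$ for all $t\ge1$.

Our representatives are built from the dual pair
$$r_s(x)=\frac{1-x^s}{s}+x-1,\qquad h_s(x)=\frac{x-x^{1-s}}{s}+1-x,\qquad 0<s<1,$$
and the limits $r_0(x)=x-1-\log x$ and $h_0(x)=x\log x-x+1$. All of these are operator convex.

**Theorem 1.** For a generator $f$, the following are equivalent:

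(a) $f$ is equivalent to a subadditive generator $f^\sharp$;

(b) $f$ is approximately subadditive and $f(x)=O((x-1)^2)$ as $x\to1$;

(c) $f$ satisfies (C1), (C2) and (C3).

In that case one can take
$$f^\sharp=\int h_s\,d\mu_+(s)+\int(r_s+36h_s)\,d\mu_-(s) \tag{4}$$
for finite positive measures $\mu_\pm$ on $[0,1/2000]$.

*Proof.* See Appendix B. ∎

**Corollary 1.** Identify two positive concave functions on $(0,\infty)$ if they are within constant factors on $[1,\infty)$. Through their profiles, the equivalence classes that contain a subadditive generator correspond bijectively to the pairs $(\phi_+,\phi_-)$ of such functions with $\phi_-=O(\phi_+)$ at infinity.

*Proof.* Theorem 1 and Lemma 1 show that the profiles determine the class, and conversely. By Lemma 4 in Appendix B, each profile is within constant factors of a concave function. The construction of (4) applies to every such pair. ∎

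**Example 1.**

1. Profiles $\phi_+\asymp t^a$ and $\phi_-\asymp t^b$ occur for a subadditive generator exactly when $0\le b\le a\le1$. Shannon information has $(a,b)=(1,0)$, and $(x-1)\log x$ has $(a,b)=(1,1)$.
2. The squared Hellinger, Jensen–Shannon and Le Cam generators satisfy (C1) and have bounded profiles. They satisfy (3) and are equivalent to a subadditive generator.
3. The $\chi^2$ generator violates (C2), and the reverse Kullback–Leibler generator $r_0$ violates (C3). Neither satisfies (3) with any constant.
4. Total variation violates (C1), so no subadditive generator is equivalent to it.

## III. Quantum Mutual $f$-Information

For states $\rho=\sum_i\lambda_i|e_i\rangle\langle e_i|$ and $\sigma=\sum_j\lambda'_j|e'_j\rangle\langle e'_j|$, the Petz $f$-divergence is
$$D_f(\rho\|\sigma)=\sum_{i,j}|\langle e_i|e'_j\rangle|^2F(\lambda_i,\lambda'_j).$$
It satisfies data processing when $f$ is operator convex [8]. Pointwise inequalities between generators pass to these divergences.

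**Definition 2.** If a system $B$ is in state $\rho_x$ when $X=x$, put
$$\bar\rho=\mathbb E\rho_X,\qquad \widetilde I_f(X;B)=\mathbb E\,D_f(\rho_X\|\bar\rho).$$
A generator is *quantum subadditive* if
$$\widetilde I_f(X;BC)\le\widetilde I_f(X;B)+\widetilde I_f(X;C) \tag{5}$$
whenever $BC$ is in a product state $\rho_x\otimes\omega_x$ given $X=x$. In this setting we write $\bar\omega=\mathbb E\omega_X$ and $\tau=\mathbb E[\rho_X\otimes\omega_X]$.

Diagonal states give back (1). The generator $h_0$ gives the Holevo information, for which the gap in (5) equals $D_{h_0}(\tau\|\bar\rho\otimes\bar\omega)$. The generator $(x-1)\log x$ gives $\mathbb E D_{h_0}(\rho_X\|\rho_{X'})$, with $X'$ an independent copy of $X$, and then (5) is an equality.

We need one further condition.

- **(C4)** $\phi_+(t)\asymp t$ for $t\ge1$.

**Theorem 2.** Let $f$ satisfy (C1) and (C2). Suppose that (5) holds whenever $X$ is ternary and $B,C$ are qubits. Then (C4) holds. If moreover $f''(1)$ exists, then
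$$\liminf_{x\to\infty}\frac{f(x)}{x\log x}\ge\frac{f''(1)}2 .$$
The constant $1/2$ is attained by $(x-1)\log x$.

*Proof.* See Appendix C. ∎

**Remark 1.** For pure states $\rho_x$, the quantity $\widetilde I_{h_s}(X;B)$ becomes the Tsallis entropy $(1-\operatorname{Tr}\bar\rho^{1+s})/s$, which is subadditive [9]. By Theorem 2, the extension to mixed states fails for every $0<s<1$.

**Theorem 3.** In the setting of Definition 2, for $0\le s\le1/2$,
$$\widetilde I_{r_s}(X;BC)\le\widetilde I_{r_s}(X;B)+\widetilde I_{r_s}(X;C)+18\,D_{h_s}(\tau\|\bar\rho\otimes\bar\omega). \tag{6}$$
In particular, $18h_0+r_s$ is quantum subadditive.

*Proof.* See Appendix D. ∎

These two theorems lead to the quantum classification.

**Theorem 4.** For a generator $f$, the following are equivalent:

(a) $f$ is equivalent to a quantum subadditive generator;

(b) $f$ is equivalent to a generator that is $C^4$ on $(0,\infty)$ and satisfies (2);

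(c) $f$ satisfies (C1), (C2) and (C4).

In that case a single operator convex generator $f^\sharp\asymp f$ serves in both (a) and (b).

*Proof.* See Appendix E. ∎

**Corollary 2.** Let $f$ be a generator that is bounded near $0$. If $f$ is quantum subadditive, then $\widetilde I_f$ is within constant factors of the Holevo information. If $f$ is $C^4$ and satisfies (2), then the classical $\widetilde I_f$ is within constant factors of Shannon information.

*Proof.* In both cases (C1) and (C4) hold and $\phi_-\asymp1$ on $[1,\infty)$. Hence $f\asymp h_0$. ∎

The obstruction in Theorem 2 affects only exact subadditivity.

**Theorem 5.** If $f$ satisfies (C1)–(C3), then (3) also holds, for some constant $K$, for quantum systems that are in a product state given $X$.

*Proof.* See Appendix F. ∎

**Example 2.** Among the classes in the first item of Example 1, exactly those with $a=1$ contain a quantum subadditive generator. The generators in the second item are approximately subadditive for quantum observations, but no equivalent generator removes the loss.

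**Remark 2.** The constants $18$, $36$ and $1/2000$ are not optimized. By Theorem 2, quantum subadditivity of $Kh_0+r_s$ requires $K\ge1-s$. We do not know whether this bound suffices.

## References

[1] H. Abin and A. Gohari, "On the subadditivity of mutual f-information," arXiv:2610.21231, 2026.

[2] Y. Polyanskiy and Y. Wu, *Information Theory: From Coding to Learning*. Cambridge University Press, 2025.

[3] H. Abin, M. Zinati, A. Gohari, M. H. Yassaee, and M. M. Mojahedian, "A class of subadditive information measures and their applications," arXiv:2601.15639, 2026.

[4] M. Formentin and C. Külske, "A symmetric entropy bound on the non-reconstruction regime of Markov chains on Galton–Watson trees," arXiv:0903.2962, 2009.

[5] Y. Gu and Y. Polyanskiy, "Non-linear log-Sobolev inequalities for the Potts semigroup and applications to reconstruction problems," arXiv:2005.05444, 2020.

[6] R. Cruz, F. P. Calmon, and Q. Yu, "A complete characterization of tensorizable f-divergences," arXiv:2608.28556, 2026.

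[7] A. Kontorovich, "A local-to-global principle for f-divergence homogenization," arXiv:2610.31164, 2026.

[8] D. Petz, "Quasi-entropies for finite quantum systems," *Rep. Math. Phys.*, vol. 23, 1986.

[9] K. M. R. Audenaert, "Subadditivity of q-entropies for q > 1," arXiv:0705.1276, 2007.

[10] O. Heinävaara, "Tracial joint spectral measures," arXiv:2310.03227, 2023.

[11] G. Pisier, "Martingales with values in uniformly convex spaces," *Israel J. Math.*, vol. 20, 1975.

[12] J. Bergh and J. Löfström, *Interpolation Spaces*. Springer, 1976.

[13] R. Bhatia, *Matrix Analysis*. Springer, 1997.

## Appendix

### A. Proof of Lemma 1

Suppose first that $f$ is differentiable at $1$, so that $f(1+t)=o(t)$. Let $X\sim\mathrm{Ber}(\delta)$, and let $Y$ have law $P$ if $X=1$ and law $Q$ if $X=0$. As $\delta\to0$,
$$\widetilde I_f(X;Y)=\delta D_f(P\|Q)+o(\delta),\qquad D_f(\mathrm{Ber}(a\delta)\|\mathrm{Ber}(\delta))=\delta f(a)+o(\delta). \tag{7}$$

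Now let $f$ be any generator equivalent to $f^\sharp$. Two uniform bits with correlation $t$ have $\widetilde I_f=[f(1+t)+f(1-t)]/2$. By equivalence this is $o(t)$, so $f$ is differentiable at $1$. Applying (7) to both generators gives $f\asymp f^\sharp$. The converse is immediate. ∎

### B. Proof of Theorem 1

For a chain $Y\to X\to Z$, write
$$A=\frac{p(y|x)}{p(y)},\qquad A'=\frac{p(z|x)}{p(z)},\qquad k=\frac{p(y,z)}{p(y)p(z)}.$$
Expectations of these quantities are taken under $p_Xp_Yp_Z$, and a subscript indicates the variable being averaged. Each of $A,A',k$ averages to $1$ over either of its arguments. Also $k=\mathbb E_x[AA']$ and $\widetilde I_f(X;YZ)=\mathbb EF(AA',k)$.

**Lemma 2.** A subadditive generator satisfies $f(x)=O((x-1)^2)$ as $x\to1$.

*Proof.* We first exclude a corner at $1$. For this step only, subtract a multiple of $x-1$ so that $f(1+t)=d|t|+o(t)$ with $d\ge0$.

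Let $q=0.1$ and $\theta=0.9$. Let $X$ equal $0$ with probability $1-q$, and each of $1,2,3,4$ with probability $q/4$. Put $(c_0,\dots,c_4)=(0,1,1,-1,-1)$. Define uniformly distributed observations $Y\in\{1,2,3,4\}$ and $Z\in\{\pm1\}$ by
$$A=\begin{cases}1+2\theta,&x=y,\\1-\theta,&c_x=-c_y,\\1,&\text{otherwise},\end{cases}\qquad\qquad A'=1+\epsilon zc_x .$$
Then $k=1+\epsilon q\theta zc_y$. By convexity, $\mathbb E_zF(AA',k)\ge f(A)$ for each pair $(x,y)$. Keeping only the pairs with $A=1$ gives, as $\epsilon\downarrow0$,
$$\widetilde I_f(X;YZ)-\widetilde I_f(X;Y)\ge d\epsilon q\Big[(1-q)\theta+\frac{1-q\theta}4\Big]+o(\epsilon).$$
The bracket equals $1.0375$, whereas $\widetilde I_f(X;Z)=d\epsilon q+o(\epsilon)$. Hence $d=0$.

By (7), $D_f$ is now subadditive on products. Equivalently, $\mathbb Ef(UV)\le\mathbb Ef(U)+\mathbb Ef(V)$ for independent, positive, finitely valued $U,V$ of mean one. Let $U$ equal $a>0$ with probability $\delta$, and $1-\delta(a-1)/(1-\delta)$ otherwise. Let $f'$ denote the right derivative. Jensen's inequality and the tangent bound give
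$$\mathbb Ef(UV)\ge\delta f(a)+(1-\delta)\mathbb Ef(V)-\delta(a-1)\mathbb E[Vf'(V)].$$
Since $\mathbb Ef(U)=\delta f(a)+o(\delta)$, we obtain $(1-a)\mathbb E[Vf'(V)]\le\mathbb Ef(V)$. Letting $a\to\infty$ and $a\to0$ yields
$$0\le\mathbb E[Vf'(V)]\le\mathbb Ef(V).$$

For $V\in\{2,1-t\}$, the first inequality reads $-(1-t)f'(1-t)\le2tf'(2)$. For $V\in\{1/2,1+t\}$, the second inequality and $f(1+t)\le tf'(1+t)$ give $f'(1+t)\le t[2f(1/2)-f'(1/2)]$. Thus $|f'(1\pm t)|=O(t)$. ∎

**Lemma 3.** Statement (b) of Theorem 1 implies (C1)–(C3).

*Proof.* By (7), $D_f(P^{\otimes n}\|Q^{\otimes n})\le KnD_f(P\|Q)$. Take $P=\mathrm{Ber}(a\lambda/n)$ and $Q=\mathrm{Ber}(\lambda/n)$, and let $n\to\infty$. Fatou's lemma gives
$$D_f(\mathrm{Poi}(a\lambda)\|\mathrm{Poi}(\lambda))\le K\lambda f(a). \tag{8}$$
The same derivation applies to $f^*$.

Take $\lambda=(a-1)^{-2}$ and let $a\to1$. Under $\mathrm{Poi}(\lambda)$, the log-likelihood ratio converges in law to $G\sim\mathcal N(-1/2,1)$. Therefore $\liminf Kf(a)/(a-1)^2\ge\mathbb Ef(e^G)>0$, which proves (C1).

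Next take $a=e^t$ and $\lambda=me^{-t}$, with $t\ge1$ and $m$ a positive integer. A $\mathrm{Poi}(m)$ variable is at least $m$ with probability at least $1/2$. On this event the log-likelihood ratio is at least $m(t-1+e^{-t})\ge mt/e$. So (8) gives $\phi_+(mt/e)\le2Km\phi_+(t)$. Choosing $m=\lceil eT/t\rceil$ proves (C2) for $\phi_+$. Using $f^*$ proves it for $\phi_-$.

Finally, let $X$ be uniform on $n=\lfloor e^t\rfloor\ge2$ symbols. Let $Y$ and $Z$ be independent outputs of the channel $p(y|x)=\frac12\mathbf 1\{y=x\}+\frac1{2n}$. Then
$$\widetilde I_f(X;Y)=\widetilde I_f(X;Z)\le\phi_+(t)+f(1/2).$$
The event $Y=Z$ has probability $(n+3)/(4n)\ge1/4$, and $AA'/k=1/(n+3)$ when $y=z\ne x$. Hence $\widetilde I_f(X;YZ)\ge\phi_-(t)/8$. Since $\phi_+(t)\ge\phi_+(1)>0$, (3) implies (C3). ∎

The next two lemmas supply the representatives. The second part of Lemma 4 is a standard construction from interpolation theory [12].

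**Lemma 4.** (i) Uniformly in $0\le s\le1/2$, we have $r_s(x)\asymp h_s(x)\asymp(x-1)^2$ on $[1/e,e]$. For $t\ge1$, and again uniformly in $s$, the profiles of $r_s$ satisfy $\phi_+\asymp1$ and $\phi_-\asymp\min(t,1/s)$. For $h_s$ the profiles are interchanged.

(ii) If $\phi$ is positive and nondecreasing on $[1,\infty)$ and satisfies the inequality in (C2), then
$$\phi(t)\asymp\int\min(t,1/s)\,d\mu(s),\qquad t\ge1,$$
for a finite nonzero positive measure $\mu$ on $[0,1/2000]$.

*Proof.* (i) The local estimate follows from $r_s''(x)=(1-s)x^{s-2}$. For $x\ge e$ we have $r_s(e)/e\le r_s(x)/x\le1$. Moreover,
$$r_s(e^{-t})=\int_0^t(e^{-su}-e^{-u})\,du .$$
This is at most $m=\min(t,1/s)$, and on $[m/2,m]$ the integrand is at least $e^{-1}(1-e^{-1/4})$. The claims for $h_s$ follow from $h_s=r_s^*$.

(ii) The function $\hat\phi(t)=\inf_{u\ge1}\phi(u)(1+t/u)$ is positive, concave and nondecreasing on $[0,\infty)$. On $[1,\infty)$ it satisfies $\phi/K\le\hat\phi\le2\phi$. With $t_0=2000$, put $\psi(t)=\min\{\hat\phi(t),t\hat\phi(t_0)/t_0\}$. Then $\psi$ is concave, vanishes at $0$ and is linear on $[0,t_0]$. Also $\psi\asymp\phi$ on $[1,\infty)$. We can write
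$$\psi(t)=\psi'(\infty)\,t+\int_{[t_0,\infty)}\min(t,u)\,\big(-d\psi'(u)\big).$$
Substituting $s=1/u$, and placing mass $\psi'(\infty)$ at $s=0$, gives a measure of total mass $\psi'(0)$. ∎

**Lemma 5.** For $0\le s\le1/2000$ and $Y\to X\to Z$,
$$\widetilde I_{h_s}(X;Y)+\widetilde I_{h_s}(X;Z)-\widetilde I_{h_s}(X;YZ)\ge\tfrac12\widetilde I_{h_s}(Y;Z). \tag{9}$$

*Proof.* By continuity we may assume $s>0$. Put $\alpha=1-s$ and $j(k)=sh_s(k)=\alpha k+s-k^\alpha$. For fixed $(y,z)$, define
$$S=\mathbb E_x\big[k^s(AA')^\alpha-A^\alpha(\alpha A'+sk)-A'^\alpha(\alpha A+sk)\big]+\alpha s+(\alpha^2+s)k .$$
Its mean is $1-\mathbb EA^\alpha-\mathbb EA'^\alpha+\mathbb E[k^s(AA')^\alpha]$, which is $s$ times the left side of (9). So it suffices to prove $S\ge j(k)/2$.

Let $a=k^sA^\alpha-\alpha A$ and $a'=k^sA'^\alpha-\alpha A'$. Since $\mathbb E_x[AA']=k$,
$$S=k^{-s}\mathbb E_x[aa']-\alpha^2k^\alpha-sk\,\mathbb E_x[A^\alpha+A'^\alpha]+\alpha s+(\alpha^2+s)k . \tag{10}$$
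By Young's inequality, $-\alpha A\le a\le sk$ and $-\alpha A'\le a'\le sk$.

Suppose $k\le e^6$. Inserting $(sk-a)(sk-a')\ge0$ into (10) gives
$$S\ge j(k)-s^2(k-1)(k^\alpha-1)\ge j(k)-s^2(k-1)^2 .$$
On $(0,e^6]$ we have $j''(k)=\alpha sk^{-1-s}\ge s/500$. Hence $j(k)\ge s(k-1)^2/1000\ge2s^2(k-1)^2$, as required.

Suppose $k>e^6$. Inserting $aa'\ge-\alpha sk(A+A')$ and $\mathbb E_x[A^\alpha+A'^\alpha]\le2$ into (10) gives
$$S\ge j(k)+s^2(k^\alpha+k-1)-2sk\ge j(k)-2sk .$$
Here $j(k)\ge k(1-e^{-6s}-s)\ge4sk$, so again $S\ge j(k)/2$. ∎

We can now prove Theorem 1.

(a)⇒(b). Lemma 2 applies to $f^\sharp$, so $f\asymp f^\sharp$ by Lemma 1. By induction $f^\sharp$ satisfies (3) with $K=1$. Both parts of (b) therefore pass to $f$.

(b)⇒(c). This is Lemma 3.

(c)⇒(a). Choose $\mu_\pm$ for $\phi_\pm$ by Lemma 4(ii), and define $f^\sharp$ by (4). Each $h_s$ in (4) is subadditive by (9). The diagonal case of (6), which is proved independently in Appendix D, bounds the failure of subadditivity for $r_s$ by $18\widetilde I_{h_s}(Y;Z)$. By (9), the term $36h_s$ compensates for it. Thus $f^\sharp$ is subadditive.

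By Lemma 4(i), the profiles of $f^\sharp$ on $[1,\infty)$ are within constant factors of $\phi_++\phi_-+1$ and $\phi_-+1$. By (C3), these are within constant factors of $\phi_+$ and $\phi_-$. On $[1/e,e]$, both generators are of order $(x-1)^2$. Hence $f^\sharp\asymp f$. ∎

### C. Proof of Theorem 2

Fix $\gamma\in(0,1)$, and let $r=e^{-L}$ with $L\to\infty$. Put
$$w=\gamma r,\qquad\lambda=\frac{r-w}{1-2w}=(1-\gamma)r+O(r^2).$$
Let $\rho$ have eigenvalue $1-\lambda$ on $\sqrt{1-w}\,|0\rangle+\sqrt w\,|1\rangle$, and eigenvalue $\lambda$ on the orthogonal vector. Then $\rho_{11}=r$ and $\rho_{01}^2=\gamma r+O(r^2)$.

Let $X$ be uniform on $\{0,1,2\}$, and set $\rho_x=\omega_x=U^x\rho\,U^{-x}$ with $U=\operatorname{diag}(1,e^{2\pi i/3})$. Then $\bar\rho=\operatorname{diag}(1-r,r)$. By unitary invariance,
$$\widetilde I_f(X;B)=\widetilde I_f(X;C)=D_f(\rho\|\bar\rho),\qquad\widetilde I_f(X;BC)=D_f(\rho\otimes\rho\|\tau).$$

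Both $\rho\otimes\rho$ and $\tau$ have eigenvalue $\det\rho$ on the antisymmetric vector, which therefore contributes nothing. On the symmetric subspace, $\rho\otimes\rho$ has eigenvalues $(1-\lambda)^2$, $\lambda(1-\lambda)$ and $\lambda^2$. There $\tau$ has eigenvectors $|00\rangle$, $(|01\rangle+|10\rangle)/\sqrt2$ and $|11\rangle$, with eigenvalues
$$(1-r)^2,\qquad r(1-r)+\rho_{01}^2=(1+\gamma)r+O(r^2),\qquad r^2 .$$
The squared overlaps of the two eigenbases form the matrix
$$\begin{pmatrix}(1-w)^2&2w(1-w)&w^2\\2w(1-w)&(1-2w)^2&2w(1-w)\\w^2&2w(1-w)&(1-w)^2\end{pmatrix}.$$

By (C2), $F(a,b)\le K(a+b)(1+|\log(a/b)|)$. The third row and third column thus contribute $O(r^2L)$. By (C1), the top left entry contributes $O(r^2)$.

Convexity gives $0\le f'(x)-f(x)/x\le f(2x)/x$ for $x\ge1$. Applied to $f$ and $f^*$, this shows that both profiles are $O(L)$-Lipschitz on $[1,2L]$. Relative errors of order $r$ in the remaining terms therefore also cost $O(r^2L)$. The same estimates apply to one qubit. With $L'=L-\log(1-\gamma)$, we obtain
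$$\widetilde I_f(X;B)/r=\gamma\phi_+(L)+\gamma\phi_-(L')+F(1-\gamma,1)+o(1),$$
$$\widetilde I_f(X;BC)/r=2\gamma\phi_+\big(L-\log(1+\gamma)\big)+2\gamma\phi_-(L')+F(1-\gamma,1+\gamma)+o(1).$$

Put $\Gamma=F(1-\gamma,1+\gamma)-2F(1-\gamma,1)$. Inequality (5) now gives
$$\phi_+(L)-\phi_+\big(L-\log(1+\gamma)\big)\ge\frac{\Gamma}{2\gamma}-o(1).$$
Summing these increments yields
$$\liminf_{t\to\infty}\frac{\phi_+(t)}t\ge\frac{\Gamma}{2\gamma\log(1+\gamma)} .$$

By (C1), the convex function $b\mapsto F(1-\gamma,b)$ vanishes with zero derivative at $b=1-\gamma$ and is positive to the right of that point. It is therefore not affine on $[1-\gamma,1+\gamma]$, so $\Gamma>0$. Together with (C2), this proves (C4).

If $f''(1)$ exists, then $\Gamma=f''(1)\gamma^2+o(\gamma^2)$, and letting $\gamma\to0$ gives the stated bound. For $(x-1)\log x$, both sides of that bound equal $1$. ∎

### D. Proof of Theorem 3

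We use operator monotonicity and operator concavity of $t^\theta$ for $0\le\theta\le1$, and Jensen's inequality for compressions [13, Chapter V].

We also use the following case of Heinävaara's theorem [10, Theorem 1.4]. For Hermitian matrices $W,N$ and $p>0$, there is a positive measure $\nu$ on $\mathbb R^2$ such that
$$\operatorname{Tr}(xW+yN)_+^p=\int(xa+yb)_+^p\,d\nu(a,b)\qquad\text{for all }x,y\in\mathbb R. \tag{11}$$

For $p\ge2$ and $W>0$, define the Taylor remainder and the Hessian
$$\mathcal R_W(N)=\frac1p\big[\operatorname{Tr}(W+N)_+^p-\operatorname{Tr}W^p\big]-\operatorname{Tr}W^{p-1}N,$$
$$\mathcal H_W(N)=\frac1p\frac{d^2}{dt^2}\operatorname{Tr}(W+tN)^p\Big|_{t=0}=\sum_{i,j}\kappa(w_i,w_j)|N_{ij}|^2 .$$
The entries are taken in an eigenbasis of $W$ with eigenvalues $w_i$. The kernel is $\kappa(u,v)=(u^{p-1}-v^{p-1})/(u-v)>0$, extended by continuity to $u=v$.

**Lemma 6.** For $p\ge2$, positive definite $W,W'$ and Hermitian $N,N'$, the following hold.

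(i) If $N\le\delta W$ with $\delta\ge0$, then $\mathcal R_W(N)\le\frac12(1+\delta)^{p-2}\mathcal H_W(N)$.

(ii) If $W+N\ge2^{-1/p}W$, then $\mathcal R_W(N)\ge2^{-4/3}\mathcal H_W(N)$.

(iii) $\mathcal H_{W\otimes W'}(N\otimes N')\le\mathcal H_W(N)\,\mathcal H_{W'}(N')$.

*Proof.* By (11), any matrix inequality $xW+yN\le0$ forces $xa+yb\le0$ for $\nu$-almost every $(a,b)$. In particular $|b|\le Ka$ almost everywhere, so we may differentiate (11) twice in $y$ at $(x,y)=(1,0)$. Together with Taylor's formula, this gives
$$\mathcal H_W(N)=(p-1)\int a^{p-2}b^2\,d\nu,\qquad\mathcal R_W(N)=(p-1)\int\!\!\int_0^1(1-t)(a+tb)_+^{p-2}b^2\,dt\,d\nu .$$
For $p=2$, we read $(u)_+^0$ as $\mathbf 1\{u>0\}$.

In (i) we have $a+tb\le(1+\delta)a$, and the claim follows. In (ii) we have $a+tb\ge(1-t+t2^{-1/p})a\ge2^{-t/p}a$. The claim then follows from Jensen's inequality in the form $\int_0^1(1-t)2^{-t}dt\ge\frac12\cdot2^{-1/3}$.

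For (iii), put $m=p-1\ge1$ and $\vartheta(c)=\sinh(mc)/\sinh c$. Then
$$\kappa(u,v)=(uv)^{(m-1)/2}\,\vartheta\big(\tfrac12\log(u/v)\big).$$
The function $\vartheta$ is even and nondecreasing on $[0,\infty)$. For $c,d>0$,
$$\frac{\vartheta(c+d)}{\vartheta(c)\vartheta(d)}=\frac{\coth mc+\coth md}{\coth c+\coth d}\le1 .$$
Thus $\vartheta(c+d)\le\vartheta(c)\vartheta(d)$ for all real $c,d$. Equivalently, $\kappa(uu',vv')\le\kappa(u,v)\kappa(u',v')$, which proves (iii). ∎

We turn to (6). By continuity assume $s>0$, and set
$$p=1/s,\qquad P=\bar\rho^{\,s},\qquad R=\bar\omega^{\,s},\qquad\beta(G,G')=\operatorname{Tr}\big[(G\otimes G')\tau^{1-s}\big].$$
Put
$$J=1-\beta(P,R)=sD_{h_s}(\tau\|\bar\rho\otimes\bar\omega),\qquad\Delta=s\big[\widetilde I_{r_s}(X;B)+\widetilde I_{r_s}(X;C)-\widetilde I_{r_s}(X;BC)\big].$$
We must show that $\Delta\ge-18J$.

*Step 1: an identity for $\Delta$.* Let $\zeta=\sum_c\zeta_c|c\rangle\langle c|$ be any state on $C$, and let $\tau_c=\langle c|\tau|c\rangle$, an operator on $B$. Then
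$$\operatorname{Tr}_C\big[(1\otimes\zeta^s)\tau^{1-s}\big]\le\sum_c\zeta_c\,(\tau_c/\zeta_c)^{1-s}\le\bar\rho^{\,1-s}.$$
Hence $T=\bar\rho^{\,1-s}-\operatorname{Tr}_C[(1\otimes R)\tau^{1-s}]$ satisfies $T\ge0$ and $\operatorname{Tr}PT=J$. Moreover,
$$\beta(G,\zeta^s-R)\le\operatorname{Tr}GT\qquad\text{for all }G\ge0\text{ and all states }\zeta. \tag{12}$$
Exchanging the systems gives an operator $T'\ge0$ on $C$ with $\operatorname{Tr}RT'=J$, and the mirror image of (12).

Let $u=\rho_X^s-P$ and $v=\omega_X^s-R$. Bars will denote expectations over $X$. Since $s\widetilde I_{r_s}(X;B)=1-\mathbb E\operatorname{Tr}\rho_X^s\bar\rho^{\,1-s}$, and likewise for $C$ and $BC$, expanding $\beta(P+u,R+v)$ gives
$$\Delta=-J-\operatorname{Tr}\bar uT-\operatorname{Tr}\bar vT'+\mathbb E\beta(u,v). \tag{13}$$

*Step 2: mixing each state with the average.* Define
$$a=\Big(\frac{\rho_X+\bar\rho}2\Big)^s-P,\qquad b=\Big(\frac{\omega_X+\bar\omega}2\Big)^s-R .$$
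Operator concavity gives $2a-u\ge0$, $2b-v\ge0$, $\bar a\le0$ and $\bar b\le0$. By bilinearity,
$$\beta(u,v)=4\beta(a,b)-\beta(2a-u,v)-2\beta(a,2b-v).$$
Apply (12) and its mirror image to the last two terms, and take expectations. This gives
$$\mathbb E\beta(u,v)\ge4\,\mathbb E\beta(a,b)+\operatorname{Tr}\bar uT+2\operatorname{Tr}\bar vT' .$$
Since $\bar v\ge-R$, substitution into (13) yields
$$\Delta\ge-2J+4\,\mathbb E\beta(a,b). \tag{14}$$

*Step 3: a Schatten norm bound.* Put $W=P\otimes R$ and $N=\mathbb E[a\otimes b]$. Operator monotonicity gives $P+a\ge2^{-s}P$ and $R+b\ge2^{-s}R$. In particular $a+sP\ge0$ and $b+sR\ge0$. Expanding $\mathbb E[(a+sP)\otimes(b+sR)]\ge0$, and using $\bar a,\bar b\le0$, we find
$$N\ge-s^2W .$$

Both $P^p$ and $(P+a)^p$ have unit trace, so $\mathcal R_P(a)=-\operatorname{Tr}P^{p-1}a$. The same holds for $R$ and $b$. Therefore
$$\xi:=\operatorname{Tr}W^{p-1}N=\mathbb E[\mathcal R_P(a)\mathcal R_R(b)]\ge0 .$$
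Convexity of $\mathcal H_W$, followed by parts (iii) and (ii) of Lemma 6, gives
$$\mathcal H_W(N)\le\mathbb E[\mathcal H_P(a)\mathcal H_R(b)]\le2^{8/3}\xi .$$

Now apply Lemma 6(i) to $-N/4$ with $\delta=s^2/4$. Since $(1+s^2/4)^{p-2}\le e^{1/8}$ and $e^{1/8}2^{8/3}<8$,
$$\frac1p\Big[\operatorname{Tr}\big(W-\tfrac14N\big)_+^p-1\Big]=-\frac\xi4+\mathcal R_W\big(-\tfrac14N\big)\le-\frac\xi4+\frac{e^{1/8}2^{8/3}}{32}\,\xi\le0 .$$
By Hölder's inequality,
$$1-J-\tfrac14\mathbb E\beta(a,b)=\operatorname{Tr}\big[(W-\tfrac14N)\tau^{1-s}\big]\le\big\|(W-\tfrac14N)_+\big\|_p\le1 .$$
Thus $\mathbb E\beta(a,b)\ge-4J$, and (14) gives $\Delta\ge-18J$. This proves (6).

Finally, $h_s\le h_0$, and the gap in (5) for $h_0$ equals $D_{h_0}(\tau\|\bar\rho\otimes\bar\omega)$. Hence $18h_0+r_s$ is quantum subadditive. ∎

### E. Proof of Theorem 4

By Lemmas 1 and 2, equivalence in (a) or (b) means pointwise comparability, which preserves the conditions in (c). In the first two implications we may therefore assume that $f$ itself has the stated property.

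(a)⇒(c). A quantum subadditive generator is subadditive. Theorem 1 gives (C1) and (C2), and Theorem 2 then gives (C4).

(b)⇒(c). The function $g$ is nonnegative and strictly concave on $(0,\infty)$, so it is positive and nondecreasing. In particular (C1) holds, and $g'$ decreases to a limit $c\ge0$.

If $c=0$, then (2) gives $-g''(x)\ge1/(Kx)$ for large $x$. This forces $g'\to-\infty$, a contradiction. So $c>0$ and $f(x)\sim cx\log x$. This proves (C4), and (C2) for $\phi_+$.

For the other profile, Taylor's formula gives, for $t\ge1$,
$$\phi_-(t)=\int_0^t(1-e^{u-t})g(e^{-u})\,du\asymp\int_0^tg(e^{-u})\,du .$$
For the lower bound, restrict the integral to $u\le t/2$ and use that $g(e^{-u})$ is nonincreasing. The last integral is concave in $t$ and vanishes at $0$, so (C2) follows.

(c)⇒(a) and (b). Take the measure given by Lemma 4(ii) for $\phi_-$, add a unit mass at $s=1/2$, and call the result $\mu$. Define
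$$f^\sharp=\int(18h_0+r_s)\,d\mu(s).$$
This generator is operator convex, and it is quantum subadditive by Theorem 3. Lemma 4(i), (C1) and (C4) give $f^\sharp\asymp f$.

It remains to check (2), which we do as in [1, Corollary 1]. We have $x^2(f^\sharp)''(x)=\eta x+g_0(x)$, where
$$\eta=18\int d\mu,\qquad g_0(x)=\int(1-s)x^s\,d\mu(s).$$
The mass at $1/2$ ensures that $g_0''<0$. By the Cauchy–Schwarz inequality and $s\le1/2$,
$$(xg_0')^2\le\int s(1-s)^2x^s\,d\mu\int sx^s\,d\mu\le-x^2g_0''\,g_0 .$$
The left side of the second inequality in (2) is therefore at most
$$\eta x+3g_0(x)\le\eta+3g_0(1)+\big(\eta+3g_0'(1)\big)(x-1).$$
Since $3g_0(1)\le\eta$, condition (2) holds. ∎

### F. Proof of Theorem 5

Let $0<s\le1/2$, and let $B_1\cdots B_n$ be in state $\rho_x=\bigotimes_i\rho_{i,x}$ given $X=x$. Put
$$\tau=\mathbb E\rho_X,\qquad\sigma=\bigotimes_i\bar\rho_i,\qquad M=\mathbb E\rho_X^{1-s}\le\tau^{1-s}.$$
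We will use $1-\prod_ic_i\le\sum_i(1-c_i)$ for $c_i\in[0,1]$.

Operator monotonicity gives $M^{s/(1-s)}\le\tau^s$. By Hölder's inequality,
$$\operatorname{Tr}M\tau^s\ge\operatorname{Tr}M^{1/(1-s)}\ge(\operatorname{Tr}M\sigma^s)^{1/(1-s)}\ge2\operatorname{Tr}M\sigma^s-1 .$$
Since $\operatorname{Tr}M\sigma^s=\mathbb E\prod_i\operatorname{Tr}\rho_{i,X}^{1-s}\bar\rho_i^{\,s}$, it follows that
$$\widetilde I_{h_s}(X;B_1\cdots B_n)\le2\sum_i\widetilde I_{h_s}(X;B_i). \tag{15}$$

Let $X'$ be an independent copy of $X$. Using $M\le\tau^{1-s}$ again,
$$s\widetilde I_{r_s}(X;B_1\cdots B_n)\le1-\mathbb E\operatorname{Tr}\rho_X^s\rho_{X'}^{1-s}\le\sum_i\big(1-\mathbb E\operatorname{Tr}\rho_{i,X}^s\rho_{i,X'}^{1-s}\big).$$
The operators $\bar\rho_i^{\,s}-\mathbb E\rho_{i,X}^s$ and $\bar\rho_i^{\,1-s}-\mathbb E\rho_{i,X}^{1-s}$ are positive semidefinite, so their product has nonnegative trace. Expanding that trace bounds the $i$th summand and gives
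$$\widetilde I_{r_s}(X;B_1\cdots B_n)\le\sum_i\big[\widetilde I_{r_s}(X;B_i)+\widetilde I_{h_s}(X;B_i)\big]. \tag{16}$$

Inequalities (15) and (16) extend to $s=0$ by continuity. They show that the generator (4) satisfies the quantum form of (3) with constant $3$. Since $f\asymp f^\sharp$, the theorem follows. ∎
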